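# PROXIMAL DIFFUSION GUIDANCE COLLAPSES TO THE STATISTICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Diffusion Guidance (ProxDG) enforces a hard constraint by pulling the clean estimate toward its projection. Its ideal probability path ends at the constrained posterior, but the sampler does not follow that path. We ask how many dimensions of the constraint set the sampler fills. For regular scores and guidance strength above one half, we prove that it assigns mass $r^{\theta+o(1)}$ to the ball of radius $r$ around any feasible point with a convex tangent cone. The exponent $\theta$ is a ground-state energy determined by the cone and the strength, and it does not depend on the prior. At the calibrated strength, $\delta/4\le\theta\le\delta$, where $\delta$ is the statistical dimension of the cone. The loss of dimension also affects typical samples. For a standard Gaussian prior restricted to a convex cone, the output has second moment between $\delta$ and $\pi^2\delta/4$, whereas the posterior has second moment equal to the dimension of the cone. All four constants are sharp. For monotone sequences of length $d$, the sampler retains $\Theta(\log d)$ dimensions in both senses.

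## 1 Introduction

Bounds, monotonicity, sparsity budgets, and obstacle avoidance are inequality constraints that a pre-trained diffusion model may first encounter at test time. Projection solvers make such constraints easy to satisfy. A sampler must also spread its mass correctly over the feasible set, and projections are known to favor the boundary.

ProxDG (Anonymous, 2026) softens the projection. It guides with a Moreau envelope of the constraint, whose parameter $\lambda_t=\beta\sigma_t^2$ shrinks with the noise. Its authors prove that the corresponding tilted marginals converge to the posterior, and that the guided SDE is well-posed at positive times. They also note that the SDE need not have these marginals. The law of its endpoint is left open.

The schedule suggests a question. Since $\lambda_t$ is proportional to the noise variance, the dynamics near a boundary point look the same at every scale. An error made at one scale is therefore repeated at all finer scales, and could change the exponent with which mass decays. *What is the dimension of the distribution that ProxDG samples?*

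The answer is given by the statistical dimension, which also locates the phase transitions of compressed sensing. We make three contributions.

- **The exact local dimension.** At every feasible point with a convex tangent cone, we identify the local dimension of the output as a ground-state energy (Theorem 4.1). The constraint set may be nonconvex, and the score may be learned.
- **A sharp geometric comparison.** At or above the calibrated guidance strength, this energy lies within a factor of four of a tilted mean of the conic intrinsic volumes (Theorem 4.2). The full dimension is retained exactly when the tangent cone is a subspace.
- **Collapse of typical samples.** For a standard Gaussian prior and any convex constraint, the statistical dimension bounds the mean squared distance from the output to the posterior mode (Theorem 4.4). We find the best constant for every strength above one half and every horizon.

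## 2 Related Work

The closest analysis of guidance bias is by Porteous et al. (2026). They express the bias of diffusion posterior sampling as a Feynman–Kac expectation, for tilts that stay smooth and positive at zero noise. We use the same kind of representation. Under a hard constraint, its potential acts over infinitely many scales, and we compute the resulting exponent. Chidambaram et al. (2024) show that classifier guidance favors extreme points of the support in simple mixtures. For hard constraints, Rochman-Sharabi & Louppe (2026) describe the attraction caused by repeated projection, and Li et al. (2026) compare hard projection with exact conditioning in solvable examples. Aghapour et al. (2026) bound the error under linear equalities. To our knowledge, no earlier work determines the dimension of a projection-guided output or relates it to the statistical dimension.

Guidance toward a single point gives the $\alpha$-Wiener bridge, whose behavior changes at strength one half (Barczy & Pap, 2010). Our change of measure follows the treatment of guided bridges by Delyon & Hu (2006). Reading a Brownian exponent from an eigenvalue in logarithmic time goes back to Breiman (1967).

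The statistical dimension is due to Amelunxen et al. (2014), and it governs the risk of a single projection (Oymak & Hassibi, 2016). Darapaneni (2026) studies projection-driven diffusions whose Gibbs states are described by Euclidean intrinsic volumes. Circular cones give our extremal examples, and they are extremal for several other conic functionals (Kabluchko, 2026).

## 3 Background

**The guided SDE.** We divide the noisy sample by its signal coefficient and use the resulting noise variance $t\in(0,T]$ as time. Let $s(x,t)$ be the score model, $\hat x=x+ts(x,t)$ the clean estimate, and $J=\nabla_x\hat x$. Let $\mathcal C\subseteq\mathbb R^d$ be nonempty and closed, with a Borel nearest-point map $P$. With guidance scale $w$, ProxDG integrates

$$dx_t=-\Big[s(x_t,t)-\frac{\kappa_t}{t}J^\top(\hat x-P\hat x)\Big]dt+d\bar B_t,\qquad \kappa_t:=\frac{wt}{\lambda_t},\tag{1}$$

backward from a Gaussian $x_T$. In these coordinates, $\lambda_t=\beta t$ for variance-exploding models and $\lambda_t=\beta t/(1+t)$ for variance-preserving (VP) models. In both cases, $\kappa_t$ tends to the *strength* $\kappa:=w/\beta$ as $t\to0$. Throughout, we take

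$$\kappa>\tfrac12,\qquad a:=2\kappa-1,\qquad b:=\min(1,a).$$

We call $\kappa=1$ *calibrated*. For a standard Gaussian prior and a VP model, $w=\beta=1$ makes $\lambda_t$ the exact posterior variance, which is the schedule that Anonymous (2026) identifies as optimal.

**Convex cones.** Let $K$ be a closed convex cone with polar $K^\circ$, and let $\Pi$ and $\Pi^\circ$ be the projections onto them. Moreau's decomposition gives

$$y=\Pi y+\Pi^\circ y,\qquad \langle\Pi y,\Pi^\circ y\rangle=0,\qquad |\Pi y|=\operatorname{dist}(y,K^\circ).$$

The function $\Phi(y):=\frac12|\Pi y|^2$ is convex, and its gradient $\Pi$ is 1-Lipschitz. Let $V:\mathbb R^d\to[0,d]$ be a Borel version of $\operatorname{div}\Pi$. For polyhedral $K$, $V(y)$ is the dimension of the face on which $\Pi y$ lands (Meyer & Woodroofe, 2000).

Let $g\sim\mathcal N(0,I)$. The conic Steiner formula states that $(|\Pi g|^2,|\Pi^\circ g|^2)$ is a mixture of independent pairs $(\chi^2_k,\chi^2_{d-k})$, weighted by the conic intrinsic volumes $v_k$ (McCoy & Tropp, 2014, Theorem 3.1). The *statistical dimension* is

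$$\delta(K):=\mathbb E|\Pi g|^2=\sum_k kv_k .$$

## 4 The Dimension of Proximal Guidance

### 4.1 Local Dimension

For a closed convex cone $K$, define

$$W(y):=\tfrac12|\Pi y|^2+\tfrac a2|\Pi^\circ y|^2,\qquad \mu(dy)\propto e^{-W(y)}dy,$$

where $\mu$ is a probability measure. Set

$$\mathcal E(f):=\int\big(|\nabla f|^2+Vf^2\big)d\mu,\qquad \theta_\kappa(K):=\inf\Big\{\mathcal E(f):f\in H^1(\mu),\ \int f^2d\mu=1\Big\}.\tag{2}$$

Appendix A states our assumptions. They require a regular Lipschitz score and a convex tangent cone at the point under study.

**Theorem 4.1.** *Assume A.1 and A.2. Then $x_0:=\lim_{t\to0}x_t$ exists and lies in $\mathcal C$ almost surely. At every $z\in\mathcal C$ satisfying A.3 with tangent cone $K$,*

$$\lim_{r\to0}\frac{\log\mathbb P(|x_0-z|\le r)}{\log r}=\theta_\kappa(K).$$

Since $Px_t\to x_0$, a final projection does not alter this law. The proof in Appendix B magnifies the trajectory around $z$. Ending near $z$ then has the same exponential cost as the survival of a Langevin diffusion for $\mu$ that is killed at rate $V$.

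### 4.2 Comparison with the Statistical Dimension

The guidance strength tilts the intrinsic volumes. Define

$$\delta_\kappa(K):=\frac{\sum_k k\,v_k\,a^{k/2}}{\sum_k v_k\,a^{k/2}},\qquad\text{so that }\delta_1=\delta.$$

**Theorem 4.2.** *Every closed convex cone satisfies*

$$\tfrac{b^2}{4}\,\delta_\kappa(K)\le\theta_\kappa(K)\le\delta_\kappa(K)\le\dim K.$$

*In particular, $\delta/4\le\theta_1\le\delta$, and neither constant can be improved uniformly over cones and dimensions. Moreover, $\theta_\kappa(K)=\dim K$ if and only if $K$ is a subspace.*

Appendix C gives the proof. Now let $\mathcal C$ be convex of dimension $n$, and let the prior density $q_0$ be positive and continuous. The posterior $p_{\rm tar}\propto q_0\,\mathcal H^n|_{\mathcal C}$ has local dimension $n$ at every point of $\mathcal C$. At a relative boundary point, $K$ has dimension $n$ and is not a subspace. No finite strength $\kappa$ gives the correct exponent there.

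**Corollary 4.3.** *In this setting, assume A.1 and A.2, and let $\theta=\theta_\kappa(K)$ at a relative boundary point. For every $\gamma>n/(n-\theta)$, the output has no density in $L^\gamma(p_{\rm tar})$.*

*Proof.* Such a density would give $\mathbb P(|x_0-z|\le r)\le Cr^{n(1-1/\gamma)}$ by Hölder's inequality. Theorem 4.1 would then force $\theta\ge n(1-1/\gamma)$. □

### 4.3 Collapse of Typical Samples

Theorem 4.1 concerns small balls. For a Gaussian prior, the statistical dimension also controls the bulk of the output. Put $U:=T/(1+T)$ and

$$c_{\kappa,T}:=\kappa\int_0^1\Big[(1-U)\,r^{2\kappa}+U\,\frac{r-r^{2\kappa}}{a}\Big]^{1/2}\frac{dr}{r}.\tag{3}$$

**Theorem 4.4.** *Run Eq. 1 with the exact score of $\mathcal N(0,I)$, the VP schedule, and the exact initialization $x_T\sim\mathcal N(0,(1+T)I)$. Let $\mathcal C$ be closed and convex, and let $K$ be its tangent cone at the posterior mode $z=P(0)$.*

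1. *We have $\mathbb E|x_0-z|^2\le c_{\kappa,T}^2\,\delta(K)$.*
2. *If $\mathcal C$ is a cone, then also $\mathbb E|x_0|^2\ge\delta(K)$.*
3. *For every $\kappa$ and $T$, both constants are sharp over cones and dimensions.*
4. *We have $c_{\kappa,T}^2\le4\kappa$ and $c_{1,T}\le\pi/2$, with $c_{1,T}\to\pi/2$ as $T\to\infty$.*

Appendix D gives the proof. On a cone of dimension $n\ge1$, the posterior has $|x|^2\sim\chi_n^2$. Applying Markov's and Chebyshev's inequalities to the event $\{|x|^2<n/2\}$ yields

$$\|\operatorname{Law}(x_0)-p_{\rm tar}\|_{\rm TV}\ge1-\frac{2c_{\kappa,T}^2\,\delta(K)+8}{n}.\tag{4}$$

This error occurs with an exact score, exact projections, and exact integration. It is consistent with the convergence theorems of Anonymous (2026), which concern the ideal path.

## 5 Examples

### 5.1 Equalities and Bounds

Smooth equality constraints have subspace tangent cones, so they lose no dimension. At $\kappa=1$, a half-line has exponent $\theta_*\approx0.345$, the unique root in $(0,1)$ of

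$$\theta\,\Gamma\big(\tfrac{1-\theta}2\big)^2=2\,\Gamma\big(1-\tfrac\theta2\big)^2\tag{5}$$

(Appendix C.2). Exponents add over orthogonal products, because $\mu$ factors and $V$ is a sum. A point of a box with $k$ active bounds therefore has local dimension $d-k+k\theta_*$. A point on a smooth obstacle has local dimension $d-1+\theta_*$.

### 5.2 Monotone Sequences

Let $K=\{y_1\le\dots\le y_d\}$, which is its own tangent cone at each constant sequence. Its intrinsic volumes have generating function $\sum_kv_k\zeta^k=\frac1{d!}\prod_{j=0}^{d-1}(\zeta+j)$ (Amelunxen et al., 2014, Appendix D). For $\kappa\ge1$, Theorem 4.2 gives, up to absolute constants,

$$\theta_\kappa(K)\asymp\delta_\kappa(K)=\sum_{j=0}^{d-1}\frac{\sqrt a}{\sqrt a+j}\asymp\sqrt\kappa\,\log\Big(1+\frac d{\sqrt\kappa}\Big).$$

Retaining a constant fraction of the dimension thus requires a strength of order at least $d^2$. At $d=1000$ and $\kappa=1$, the local dimension is below $7.5$. In the setting of Theorem 4.4, the output has second moment below $18.5$, compared with $1000$ for the posterior. By Eq. 4, the two laws are more than $0.95$ apart in total variation.

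### 5.3 Sparsity Budgets

At a $k$-sparse boundary point of an $\ell_1$ ball, $\delta(K)=O(k\log(ed/k))$ (Chandrasekaran et al., 2012). Within a factor of four, the calibrated local dimension at this point equals the threshold number of Gaussian measurements for recovering it by $\ell_1$ minimization.

## 6 Limitations and Future Work

We analyze the continuous-time SDE without MCMC or particle corrections, and we do not treat strengths $\kappa\le1/2$. The Lipschitz assumption excludes priors supported exactly on a lower-dimensional manifold. Theorem 4.1 gives no rate in $r$, while the non-asymptotic Theorem 4.4 requires a Gaussian prior. Since $\delta_\kappa(K)\to\dim K$ as $\kappa\to\infty$, schedules with $\lambda_t=o(\sigma_t^2)$ are natural candidates for restoring the local dimension.

## A Assumptions

**Assumption A.1.** The map $t\mapsto\kappa_t$ is continuous on $[0,T]$, with $\kappa_0=\kappa>1/2$. The initial state $x_T$ is Gaussian.

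**Assumption A.2.** The score $s$ is $C^2$ in $x$ and $C^1$ in $t$ on $\mathbb R^d\times(0,T]$. For some $L<\infty$,

$$\|\nabla_xs\|_{\rm op}\le L,\qquad|s(0,t)|\le L,\qquad|m|\le L(1+|x|),\qquad m:=-\partial_t\hat x+Js+\tfrac12\Delta\hat x .$$

**Assumption A.3.** As $r\downarrow0$, the sets $(\mathcal C-z)/r$ converge in the Painlevé–Kuratowski sense to a closed convex cone $K$.

Exact scores have $m=0$ by the heat equation. Assumption A.2 holds, for example, when the prior is a compactly supported law convolved with a nondegenerate Gaussian. It also holds for learned scores with bounded first and second spatial derivatives, provided $s$ and $\partial_ts$ grow at most linearly, uniformly in $t$. Assumption A.3 holds at every point of a convex set or a smooth manifold with corners.

On each interval $[\epsilon,T]$, the drift of Eq. 1 is Borel with linear growth. The equation therefore has a unique strong solution (Anonymous, 2026, Theorem E.6). Girsanov's theorem applies to such drifts (Karatzas & Shreve, 1991, Corollary 3.5.16), so $x_t$ has a positive density for $0<t<T$. By Gronwall's inequality, it has Gaussian tails.

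Below, $c$ and $C$ denote positive constants that may change from line to line.

## B Local Dimension

We use the logarithmic time $\tau$ defined by $t=e^{-2\tau}$. Write $X_\tau=x_t$, $\hat X_\tau=\hat x(x_t,t)$, and $R=\hat X-P\hat X$. For a standard Brownian motion $B$, Eq. 1 and Itô's formula give

$$\begin{aligned}dX&=(2ts-2\kappa_tJ^\top R)\,d\tau+\sqrt{2t}\,dB,\\ d\hat X&=(2tm-2\kappa_tJJ^\top R)\,d\tau+\sqrt{2t}\,J\,dB.\end{aligned}\tag{6}$$

Fix a sufficiently large integer $\tau_0\ge2$.

### B.1 Convergence of the Trajectory

**Lemma B.1.** *Assume A.1 and A.2. Almost surely, $X_\tau$ converges to a point $x_0\in\mathcal C$. Set $Z_k:=e^k\sup_{\tau\ge k}|X_\tau-x_0|$. There exists $M<\infty$ such that, for all integers $N\ge\tau_0$, the event*

$$\Omega_N:=\Big\{\sum_{k=\tau_0}^NZ_k\le MN\Big\}$$

*satisfies $\mathbb P(\Omega_N^c)\le e^{-(d+1)N}$.*

*Proof.* **Step 1: A Lyapunov function.** Let $\psi:=\operatorname{dist}(\cdot,\mathcal C)^2$ and

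$$G:=\big(1+\psi(\hat X)/t+\sqrt t\,|X|^2\big)^{1/2}.$$

Then $|R|\le\sqrt t\,G$ and $|X|\le t^{-1/4}G$.

The function $\psi-|\cdot|^2$ is concave. Mollifications of $\psi$ therefore have Hessian at most $2I$, and their gradients converge to $2(\mathrm{Id}-P)$ almost everywhere and locally boundedly. For $Lt<1$, the denoiser is bi-Lipschitz, so $\hat X_\tau$ has a density. We may thus apply Itô's formula to the mollifications and pass to the limit. In integrated form,

$$\begin{aligned}dG^2\le\Big[&\frac{2|R|^2-4\kappa_t|J^\top R|^2}{t}-\sqrt t\,|X|^2+2\|J\|_F^2+2d\,t^{3/2}\\&+4\langle R,m\rangle+4\sqrt t\,\langle X,ts-\kappa_tJ^\top R\rangle\Big]d\tau+2\sqrt2\,\big\langle t^{-1/2}J^\top R+tX,\,dB\big\rangle.\end{aligned}$$

The two inner products in the drift are $O(t^{1/4}G^2)$. Also, $J=I+O(t)$ and $4\kappa-2>0$. For $\tau\ge\tau_0$, the drift is therefore at most $C-cG^2$, and the noise coefficient is at most $CG$. Since the square root is increasing and concave,

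$$dG\le(C-cG)\,d\tau+d\mathcal M,\qquad d\langle\mathcal M\rangle\le C\,d\tau,\tag{7}$$

for a continuous martingale $\mathcal M$.

**Step 2: An exponential moment.** Let $\varpi(\tau):=\min(1,e^{N-\tau})$. This weight is nonincreasing, so Eq. 7 gives

$$c\int_{\tau_0}^\infty\varpi G\,d\tau\le G_{\tau_0}+CN+\int_{\tau_0}^\infty\varpi\,d\mathcal M.$$

The last integral has quadratic variation at most $CN$, and $G_{\tau_0}$ has Gaussian tails. Hence

$$\mathbb E\exp\Big(c\int_{\tau_0}^\infty\varpi G\,d\tau\Big)\le e^{CN}.\tag{8}$$

In particular, $\int e^{-\tau}G\,d\tau<\infty$ almost surely. The drift of $X$ is at most $Ce^{-\tau}G$ in norm, and its noise has finite total variance. Thus $X$ converges, and $\hat X$ has the same limit $x_0$. Since $\int|R|\,d\tau<\infty$, this limit lies in $\mathcal C$.

**Step 3: Summing over scales.** The variables

$$O_j:=e^j\sup_{\tau\in[j,j+1]}\Big|\int_j^\tau\sqrt2\,e^{-u}dB_u\Big|$$

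are independent and identically distributed, with Gaussian tails. By Eq. 6,

$$Z_k\le C\sum_{j\ge k}e^{k-j}\Big(\int_j^{j+1}G\,d\tau+O_j\Big).$$

Summing over $k$ gives

$$\sum_{k=\tau_0}^NZ_k\le C\int_{\tau_0}^\infty\varpi G\,d\tau+C\sum_{j\ge\tau_0}\varpi(j)O_j .$$

Independence and Jensen's inequality give $\mathbb E\exp\big(\sum_j\varpi(j)O_j\big)\le e^{CN}$. Together with Eq. 8 and Markov's inequality, this proves the claim for large $M$. □

### B.2 The Killed Langevin Diffusion

Both $\frac12|\Pi y|^2$ and $\frac12|\Pi^\circ y|^2$ are convex, and they sum to $\frac12|y|^2$. Hence $W$ is $b$-strongly convex, with Lipschitz gradient $\nabla W=\Pi+a\Pi^\circ$. Let $\mathbb Q_y$ be the law of

$$dY=-\nabla W(Y)\,d\tau+\sqrt2\,dB,\qquad Y_0=y,\tag{9}$$

and write $\mathbb E_y$ for its expectation. Abbreviate $\theta=\theta_\kappa(K)$, which lies in $[0,d]$. Define

$$u_\ell(y):=\mathbb E_y\exp\Big(-\int_0^\ell V(Y_\tau)\,d\tau\Big).$$

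**Lemma B.2.** *As $\ell\to\infty$, $\ell^{-1}\log u_\ell\to-\theta$ uniformly on bounded sets. Moreover, for $0\le\epsilon\le b^2/4$ and $\rho>0$,*

$$\mathbb E_y\,e^{\epsilon\int_0^\ell|Y|^2d\tau}\le e^{C\epsilon(\ell+|y|^2)},\qquad\mathbb Q_y\Big(\sup_{[0,\ell]}|Y|\ge\rho\Big)\le e^{C(\ell+|y|^2)-b\rho^2/4}.\tag{10}$$

*Proof.* **Confinement.** Since $\langle y,\nabla W(y)\rangle\ge b|y|^2$, Itô's formula shows that

$$\exp\Big(\frac b4|Y_\tau|^2+\frac{b^2}4\int_0^\tau|Y_u|^2du-\frac{bd}2\tau\Big)$$

is a supermartingale. Jensen's inequality gives the first bound in Eq. 10, and the maximal inequality gives the second.

**Changing the initial point.** We use the coupling proof of Wang's Harnack inequality (Arnaudon et al., 2006). Fix $|y|,|y'|\le\rho$ and $\ell\ge1$. Under $\mathbb Q_y$, set $Y'_\tau:=Y_\tau+(1-\tau)_+(y'-y)$. This process solves Eq. 9 from $y'$, with an extra drift that is bounded by $C\rho$ and vanishes after time one.

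Girsanov's theorem removes that drift using a density whose moments are bounded independently of $\ell$. The integrals of $V$ along $Y$ and $Y'$ differ by at most $d$. Hölder's inequality and $V\ge0$ therefore give, for every $\epsilon\in(0,1)$,

$$u_\ell(y')\le C_{\rho,\epsilon}\,u_\ell(y)^{1-\epsilon}.\tag{11}$$

**The rate.** The Feynman–Kac semigroup $S_\ell$ with potential $V$ is self-adjoint on $L^2(\mu)$ and has quadratic form $\mathcal E$. Also, $u_\ell=S_\ell1$. Hence $\int u_\ell\,d\mu\le e^{-\theta\ell}$, and so

$$\inf_{|y|\le\rho}u_\ell(y)\le C_\rho e^{-\theta\ell}.$$

Conversely, choose $f\in C_c^\infty$ of unit norm with $\mathcal E(f)\le\theta+\epsilon$. Enlarge $\rho$ so that the ball contains the support of $f$. Jensen's inequality for the spectral measure gives

$$e^{-(\theta+\epsilon)\ell}\le\langle f,S_\ell f\rangle_\mu\le\|f\|_\infty^2\sup_{|y|\le\rho}u_\ell(y).$$

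Eq. 11 extends both estimates to the whole ball. Let $\ell\to\infty$ and then $\epsilon\to0$. □

### B.3 The Magnified Sampler

Assumption A.3 implies the standard expansion

$$P(z+h)=z+\Pi h+o(|h|),\qquad h\to0.\tag{12}$$

To see this, take $h_i\to0$ with $h_i/|h_i|\to u$. The vectors $(P(z+h_i)-z)/|h_i|$ have norm at most two, and their cluster points lie in $K$. Every point of $K$ is a limit of points of $(\mathcal C-z)/|h_i|$. Each cluster point is therefore nearest to $u$ in $K$, and so equals $\Pi u$.

Under the sampler's law $\mathbb P$, set $Y_\tau:=e^\tau(X_\tau-z)$. By Eq. 6, its drift is $Y+2\sqrt t\,s-2\kappa_tJ^\top R/\sqrt t$. Apply Eq. 12 with $h=\sqrt t\,Y+ts$ to obtain

$$dY=\big[\Pi Y-a\Pi^\circ Y+F(\tau,Y)\big]d\tau+\sqrt2\,dB.\tag{13}$$

There is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that

$$|F(\tau,y)|\le\omega\big(e^{-\tau}(1+|y|)\big)\,(1+|y|)\qquad\text{whenever }e^{-\tau}(1+|y|)\le1.\tag{14}$$

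**Lemma B.3.** *Assume A.1 to A.3. Fix $\eta\in(0,1/4)$ and $\rho,A\ge1$. Consider integers $j\ge\eta N$ and $j+N/4\le k\le N$, and set $E:=\{\sup_{[j,k]}|Y|\le AN\}$. As $N\to\infty$, uniformly in $j$, $k$, and $|y|\le\rho$,*

$$\mathbb P(E,\ |Y_k|\le\rho\mid Y_j=y)\le e^{-\theta(k-j)+o(N)},\qquad\mathbb P(E\mid Y_j=y)\ge e^{-\theta(k-j)-o(N)}.$$

*Proof.* **Step 1: Change of measure.** Replace $F$ by zero outside the ball of radius $AN+1$. This leaves the law on $E$ unchanged. By Eq. 14, we now have $|F(\tau,y')|\le\epsilon_N(1+|y'|)$ for all $y'$ and $\tau\ge j$, with $\epsilon_N\to0$.

Start Eq. 9 from $y$ at time $j$. The drifts in Eqs. 13 and 9 differ by $2\Pi+F$. With $B$ the Brownian motion under $\mathbb Q_y$, the likelihood ratio on $[j,k]$ is

$$\exp\Big(\frac1{\sqrt2}\int_j^k\langle2\Pi Y+F,dB\rangle-\frac14\int_j^k|2\Pi Y+F|^2d\tau\Big).$$

Itô's formula holds for $C^{1,1}$ functions of nondegenerate diffusions (Krylov, 1980, Section 2.10). Since $\langle\Pi y,\nabla W(y)\rangle=|\Pi y|^2$, it gives

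$$d\Phi(Y)=\big(V(Y)-|\Pi Y|^2\big)d\tau+\sqrt2\,\langle\Pi Y,dB\rangle$$

under $\mathbb Q_y$. The likelihood ratio therefore equals

$$\exp\Big(\Phi(Y_k)-\Phi(y)-\int_j^kV(Y)\,d\tau+H\Big),\tag{15}$$

where

$$H:=\frac1{\sqrt2}\int_j^k\langle F,dB\rangle-\int_j^k\Big(\langle\Pi Y,F\rangle+\frac14|F|^2\Big)d\tau.$$

**Step 2: The remainder.** Fix $\gamma\in\mathbb R$. Apply Cauchy–Schwarz, using the exponential supermartingale of $\sqrt2\,\gamma\int\langle F,dB\rangle$. By Eq. 10,

$$\mathbb E_ye^{\gamma H}\le\Big(\mathbb E_y\exp\Big(C_\gamma\epsilon_N\int_j^k(1+|Y|^2)\,d\tau\Big)\Big)^{1/2}\le e^{o(N)}.$$

Since $\gamma$ is arbitrary, for every fixed $\epsilon>0$ and all large $N$,

$$\mathbb E_y\big[(1+e^H)\mathbf 1\{|H|>\epsilon N\}\big]\le e^{-(d+1)N}.$$

Eq. 10 also gives $\mathbb Q_y(E^c)\le e^{-(d+1)N}$ for large $N$.

**Step 3: The two bounds.** Use $0\le\Phi\le|\cdot|^2/2$ and $V\ge0$ in Eq. 15. The first probability in the lemma is at most

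$$e^{\rho^2/2}\big(e^{\epsilon N}u_{k-j}(y)+e^{-(d+1)N}\big).$$

The second is at least

$$e^{-\rho^2/2-\epsilon N}\big(u_{k-j}(y)-2e^{-(d+1)N}\big).$$

Since $u_{k-j}\ge e^{-dN}$, the additive errors are negligible. Apply Lemma B.2 and let $\epsilon\to0$. □

### B.4 Proof of Theorem 4.1

Lemma B.1 gives the limit $x_0\in\mathcal C$. Fix a small $\eta>0$.

**Upper bound on the mass.** Suppose that $\Omega_N$ holds and $|x_0-z|\le e^{-N}$. For integers $\tau_0\le i\le N$,

$$|Y_\tau|\le e^{\tau-i}(Z_i+1),\qquad\tau\in[i,i+1].$$

Hence $|Y|\le3(M+1)N$ on $[\tau_0,N]$. For large $N$, each of the intervals $[\eta N,2\eta N]$ and $[(1-\eta)N,N]$ contains at least $\eta N/2$ integers. They therefore contain integers $j$ and $k$, respectively, with $Z_j,Z_k\le2M/\eta$. At these times, $|Y|\le\rho:=1+2M/\eta$.

A union bound over $(j,k)$, the Markov property, and Lemmas B.1 and B.3 yield

$$\mathbb P(|x_0-z|\le e^{-N})\le N^2e^{-\theta(1-3\eta)N+o(N)}+e^{-(d+1)N}.\tag{16}$$

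**Lower bound on the mass.** The drift in Eq. 13 is bounded on $\{|y|\le2,\ \tau\ge\tau_0\}$. From any point of the unit ball, the driftless process has probability bounded below of staying in the ball of radius two for unit time and ending in the unit ball. Girsanov's theorem and Cauchy–Schwarz give the same conclusion for $Y$, uniformly in the starting time. Since $Y_{\tau_0}$ has a positive density, iteration gives $\mathbb P(|Y_j|\le1)\ge e^{-Cj}$ for integers $j\ge\tau_0$.

Apply Lemma B.3 with $j=\lceil\eta N\rceil$, $k=N$, and $\rho=A=1$. On $E\cap\Omega_N$, we have $|x_0-z|\le(1+M)Ne^{-N}$. Therefore

$$\mathbb P\big(|x_0-z|\le(1+M)Ne^{-N}\big)\ge e^{-(\theta+C\eta)N-o(N)}-e^{-(d+1)N}.\tag{17}$$

Here $C$ does not depend on $\eta$. Since $\theta\le d$, the final terms in Eqs. 16 and 17 are negligible when $C\eta<1$. Both radii have logarithm $-N+o(N)$. Let $N\to\infty$, use monotonicity of the mass in $r$, and then let $\eta\to0$. □

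## C Bounds on the Exponent

### C.1 Proof of Theorem 4.2

**Step 1: The upper bound.** Integrate $V=\operatorname{div}\Pi$ by parts, using $\langle\Pi y,\nabla W\rangle=|\Pi y|^2$. For smooth $f$ that is constant outside a compact set,

$$\int Vf^2d\mu=\int\big(|\Pi y|^2f^2-2f\langle\Pi y,\nabla f\rangle\big)d\mu,\qquad\text{so}\qquad\mathcal E(f)=\int|\nabla f-f\,\Pi y|^2d\mu.\tag{18}$$

The density of $\mu$ relative to $\mathcal N(0,I)$ is proportional to $e^{-(a-1)|\Pi^\circ y|^2/2}$. Since $\mathbb Ee^{-(a-1)\chi^2_{d-k}/2}=a^{(k-d)/2}$, the conic Steiner formula gives

$$\int|\Pi y|^2d\mu=\delta_\kappa(K).\tag{19}$$

Taking $f=1$ in Eq. 18 proves $\theta_\kappa\le\delta_\kappa$.

If $K$ is a subspace, then $V=\dim K$ almost everywhere, and $\theta_\kappa=\delta_\kappa=\dim K$. Otherwise, $K$ lies in a half-space of its span, so $v_{\dim K}\le1/2$. Since $v_k=0$ for $k>\dim K$, we obtain $\delta_\kappa<\dim K$.

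**Step 2: A stationary coupling.** For the lower bound, it suffices to consider positive smooth $f$ of unit norm that are constant outside a compact set. Indeed, $C_c^\infty$ is dense in $H^1(\mu)$, and $\mathcal E(\sqrt{f^2+\epsilon})\le\mathcal E(f)+\epsilon d$.

Fix such an $f$, and set $\zeta:=\nabla\log f$ and $\nu:=f^2\mu$. Eqs. 18 and 2 give

$$\|\Pi-\zeta\|_{L^2(\nu)}^2=\mathcal E(f),\qquad\|\zeta\|_{L^2(\nu)}^2\le\mathcal E(f).\tag{20}$$

Drive the stationary Langevin diffusions for $\nu$ and $\mu$ by the same noise:

$$dY=(2\zeta-\nabla W)(Y)\,d\tau+\sqrt2\,dB,\qquad dY'=-\nabla W(Y')\,d\tau+\sqrt2\,dB.$$

By strong convexity, $D:=Y-Y'$ satisfies

$$\frac12\frac d{d\tau}|D|^2\le-b|D|^2+2\langle\zeta(Y),D\rangle=-b\Big|D-\frac{\zeta(Y)}b\Big|^2+\frac{|\zeta(Y)|^2}b.$$

Write $\|\cdot\|_\ell^2:=\ell^{-1}\int_0^\ell\mathbb E|\cdot|^2d\tau$. Integrating and using Eq. 20 gives

$$\limsup_{\ell\to\infty}\|D-\zeta(Y)/b\|_\ell\le\sqrt{\mathcal E(f)}/b.\tag{21}$$

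This is a coupling form of the transport inequalities of Otto & Villani (2000).

**Step 3: Distance to the polar cone.** Since $\Pi^\circ Y\in K^\circ$,

$$|\Pi Y'|=\operatorname{dist}(Y',K^\circ)\le|Y'-\Pi^\circ Y|=|\Pi Y-D|.$$

The triangle inequality then gives

$$|\Pi Y'|\le|\Pi Y-\zeta(Y)|+\Big(\frac1b-1\Big)|\zeta(Y)|+\Big|D-\frac{\zeta(Y)}b\Big|.$$

Take $\|\cdot\|_\ell$ and let $\ell\to\infty$. Eqs. 19 to 21 yield $\sqrt{\delta_\kappa}\le(2/b)\sqrt{\mathcal E(f)}$. Taking the infimum over $f$ proves the lower bound.

**Step 4: Sharpness.** Subspaces attain the upper bound. For the lower bound, take $\kappa=1$ and the circular cone

$$K_{d,\alpha}:=\{y:y_1\ge|y|\cos\alpha\},\qquad K_{d,\alpha}^\circ=\{y:-y_1\ge|y|\sin\alpha\},\tag{22}$$

with $0<\alpha<\pi/2$. It satisfies $\delta(K_{d,\alpha})/d\to\sin^2\alpha$ as $d\to\infty$ (Amelunxen et al., 2014).

Here $\mu=\mathcal N(0,I)$. Choose $f$ so that $f^2\mu=\mathcal N(h,I)$, where $h=-(1+\alpha)\sqrt d\,\tan\alpha\;e_1$. Then $\int|\nabla f|^2d\mu=|h|^2/4$. By the law of large numbers, $\mathcal N(h,I)$ gives probability $1-o(1)$ to the interior of the polar cone, where $V=0$. Since $V\le d$ elsewhere, $\int Vf^2d\mu=o(d)$. Therefore

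$$\limsup_{d\to\infty}\frac{\theta_1(K_{d,\alpha})}{\delta(K_{d,\alpha})}\le\frac{(1+\alpha)^2}{4\cos^2\alpha}.$$

The right-hand side tends to $1/4$ as $\alpha\to0$. □

### C.2 The Half-Line

For $K=[0,\infty)$ and $\kappa=1$, the eigenvalue equation is $-f''+yf'+\mathbf 1\{y>0\}f=\theta f$. Let $h_\nu(y):=e^{y^2/4}D_\nu(y)$, where $D_\nu$ is the parabolic cylinder function. It solves $-h''+yh'=\nu h$. For $\nu<1$, it is positive with at most polynomial growth on $[0,\infty)$, and

$$\frac{h_\nu'(0)}{h_\nu(0)}=-\sqrt2\,\frac{\Gamma((1-\nu)/2)}{\Gamma(-\nu/2)}.$$

For $\theta\in(0,1)$, set $f(y)=h_{\theta-1}(y)/h_{\theta-1}(0)$ on $y\ge0$ and $f(y)=h_\theta(-y)/h_\theta(0)$ on $y\le0$. The derivatives match at zero exactly when Eq. 5 holds. The difference of the two sides of Eq. 5 changes sign on $(0,1)$, so a root exists. Every root gives a positive eigenfunction in $H^1(\mu)$, which must be the ground state. The root is therefore unique and equals $\theta_1(K)$.

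## D The Gaussian Prior

*Proof of Theorem 4.4.* The clean estimate is $x_t/(1+t)$. Denote it by $\xi_u$, where $u=t/(1+t)$. Eq. 1 becomes the backward equation

$$d\xi_u=\frac\kappa u(\xi_u-P\xi_u)\,du+d\bar B_u,\qquad\xi_U\sim\mathcal N(0,(1-U)I),\tag{23}$$

and $\xi_u\to x_0$ as $u\to0$.

**Part 1.** Using the same noise, guide a second process toward the single point $z$:

$$d\xi^*_u=\frac\kappa u(\xi_u^*-z)\,du+d\bar B_u,\qquad\xi_U^*=\xi_U.$$

This equation is linear, and its solution satisfies

$$\xi_u^*-z\sim\mathcal N\big(-(u/U)^\kappa z,\ \varsigma_u^2I\big),\qquad\varsigma_u^2=(1-U)(u/U)^{2\kappa}+\int_u^U(u/v)^{2\kappa}dv.$$

In particular, $\xi_u^*\to z$ in $L^2$. Substituting $r=u/U$ gives $\kappa\int_0^U\varsigma_u\,du/u=c_{\kappa,T}$.

The difference $D_u:=\xi_u-\xi_u^*$ satisfies

$$-\frac{dD_u}{du}=-\frac\kappa u\big[(\mathrm{Id}-P)\xi_u-(\mathrm{Id}-P)\xi_u^*\big]+\frac\kappa u(P\xi_u^*-z).$$

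Since $\mathcal C$ is convex, $\mathrm{Id}-P$ is monotone. Taking the inner product with $D_u$ and integrating gives

$$|D_u|\le\kappa\int_u^U|P\xi_v^*-z|\,\frac{dv}v.\tag{24}$$

Fix $u$, and write $\xi_u^*-z=-(u/U)^\kappa z+\varsigma_ug$ with $g$ standard Gaussian. The vector $y:=P\xi_u^*-z$ lies in $K$, and $-z\in K^\circ$ because $z=P(0)$. The optimality condition for the projection gives

$$|y|^2\le\langle\xi_u^*-z,y\rangle\le\varsigma_u\langle g,y\rangle\le\varsigma_u|\Pi g|\,|y|.$$

Thus $\|P\xi_u^*-z\|_{L^2}\le\varsigma_u\sqrt{\delta(K)}$. Minkowski's inequality in Eq. 24 yields

$$\|D_u\|_{L^2}\le c_{\kappa,T}\sqrt{\delta(K)}.\tag{25}$$

Part 1 follows from Fatou's lemma as $u\to0$.

**Part 2.** If $\mathcal C$ is a cone, then $z=0$ and $\mathcal C=K$. Integrating Eq. 23 gives

$$x_0=g-\kappa\int_0^U\Pi^\circ\xi_u\,\frac{du}u,\tag{26}$$

where $g\sim\mathcal N(0,I)$ is the sum of $\xi_U$ and the accumulated noise. The improper integral converges because $\xi_u$ does, and it lies in $K^\circ$. Hence $|x_0|\ge\operatorname{dist}(g,K^\circ)=|\Pi g|$. Square and take expectations.

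**Part 3.** For $K=\mathbb R^d$, Part 2 is an equality. For Part 1, take $K=K_{d,\alpha}$ from Eq. 22. The first coordinate of Eq. 26 and Tonelli's theorem give

$$\mathbb E|x_0|\ge\kappa\sin\alpha\int_0^U\mathbb E|\Pi^\circ\xi_u|\,\frac{du}u.$$

We have $|\Pi^\circ\xi_u|\ge|\xi_u^*|-|\Pi\xi_u^*|-|D_u|$. By Eq. 25 and $\delta(K_{d,\alpha})/d\to\sin^2\alpha$,

$$\liminf_{d\to\infty}\frac{\mathbb E|\Pi^\circ\xi_u|}{\sqrt d}\ge\big(\varsigma_u-(\varsigma_u+c_{\kappa,T})\sin\alpha\big)_+ .$$

Two applications of Fatou's lemma yield

$$\liminf_{\alpha\to0}\ \liminf_{d\to\infty}\frac{\mathbb E|x_0|}{\sqrt{\delta(K_{d,\alpha})}}\ge\kappa\int_0^U\varsigma_u\frac{du}u=c_{\kappa,T}.$$

Since $\mathbb E|x_0|^2\ge(\mathbb E|x_0|)^2$, the constant is sharp.

**Part 4.** Apply Cauchy–Schwarz in Eq. 3, using $\int_0^1r^{-1/2}dr=2$:

$$c_{\kappa,T}^2\le2\kappa^2\int_0^1\Big[(1-U)r^{2\kappa}+U\frac{r-r^{2\kappa}}a\Big]\frac{dr}{r^{3/2}}=\frac{4\kappa^2(1+U)}{4\kappa-1}\le4\kappa.$$

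At $\kappa=1$,

$$c_{1,T}=\int_0^1\Big(1-U+U\,\frac{1-r}r\Big)^{1/2}dr.$$

This is a continuous concave function of $U\in[0,1]$. Its left derivative at $U=1$ is

$$\frac12\int_0^1\Big(\sqrt{\tfrac{1-r}r}-\sqrt{\tfrac r{1-r}}\Big)dr=0.$$

Its maximum is therefore its value at $U=1$, which is $\pi/2$. □
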